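# An Optimal First Stage for Active Maximum Likelihood Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Active learning by Fisher information requires a pilot estimate, and obtaining one by passive sampling can be exponentially expensive. Chaudhuri, Kakade, Netrapalli and Sanghavi (2015) asked whether a better first stage exists. We answer this question, optimally up to logarithmic factors for logistic regression and other self-concordant generalized linear models with bounded variance. Let $G$ be the largest value, over a convex parameter set, of the locally G-optimal design. An algorithm is given that, on every finite pool, estimates all linear predictors to accuracy $\varepsilon\le1$ with $\tilde O(G/\varepsilon^2)$ labels. A lower bound of $\Omega(G/\varepsilon^2)$ is proved under a mild thickness condition on the parameter set. The upper bound has no condition number and no extra factor of the dimension. It implies that the optimal Fisher information ratio is attained to within any fixed relative error after $\tilde O(G)$ labels. Multiclass models and conditional random fields are handled within a factor $\tilde O(d^2)$.

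## 1 Introduction

When labels are costly, as in dose finding or preference elicitation, it is natural to query the points of a pool $\mathcal S\subset\mathbb R^d$ that carry the most Fisher information. These points depend on the unknown parameter $\theta^*$. The two-stage method of Chaudhuri et al. [2] therefore begins by labeling a uniform sample. In a generalized linear model, this stage serves to produce a pilot $\hat\theta$ with
$$\max_{x\in\mathcal S}|x^\top(\hat\theta-\theta^*)|\le\varepsilon .\tag{1}$$
Its cost grows with the inverse Fisher information of the uniform distribution. The conclusion of [2] asks whether a more sophisticated first stage can save labels when that matrix is ill conditioned. Task (1) with $\varepsilon=1$ is also the warm-up problem of logistic bandits [3].

If the design could be tailored to $\theta^*$, task (1) would take about $g(\theta^*)/\varepsilon^2$ labels as $\varepsilon\to0$, where $g$ is the value of the locally G-optimal design. This local quantity appears to ignore the cost of *finding* the informative points. We show that its maximum $G$ over any convex parameter set covers that cost too.

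Our starting point is an idea of Bu, Lu and Veeravalli [1]. For a slowly changing sequence of problems, they dispense with the first stage by evaluating the Fisher design at the estimate inherited from the previous step, and they adapt the sample size from step to step. We apply this to a single static problem by generating our own sequence of working estimates.

There are three obstacles:

1. The analysis in [1] needs the inherited estimate to be close to the truth. We use a test that either confirms the plug-in Fisher weight of the queried point or yields a cutting plane.
2. A cutting-plane method makes about $d$ cuts, each of which may cost $G$ labels. We show that when only $k$ directions are unresolved, $\tilde O(k)$ cuts costing $\tilde O(G/k)$ each suffice to halve $k$.
3. Biases of nonlinear estimates accumulate over the design points. We remove them by randomizing the sample size.

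Our main result is that the minimax label complexity of (1) is $\tilde\Theta(G/\varepsilon^2)$ for all $\varepsilon\le1$ (Theorems 1 and 2). From it we derive an excess risk bound with the optimal leading constant (Theorem 3). A simpler variant covers multiclass models (Theorem 4). We also show that giving up either adaptivity or convexity can cost an exponential factor (Theorem 5).

### 1.1 Related Work

*Fisher-information active learning* relies on a passive or supplied pilot [2, 6, 7], or on a preceding task [1]. Fully sequential plug-in designs are known to be asymptotically optimal [8]. These results do not determine how many labels are needed before the asymptotic regime begins.

The closest finite-sample results concern *logistic bandits*. Let $\kappa$ be the largest inverse label variance, which can be exponential in the size of the predictors. The standard warm-up costs $\tilde O(\kappa d^2)$ [3, 4, 5]. Even the version in [3] that is told $\theta^*$ costs $\tilde O(d\,g(\theta^*))$. Mason et al. [3] also propose an adaptive warm-up, but leave its total cost in dimension $d>1$ open. Our three-way test is modeled on their accept/reject step. The Kiefer–Wolfowitz theorem [17] gives $G\le\kappa d$, and $G$ can be exponentially smaller. Jun et al. [4] show that some instances force an exponential burn-in, and Theorem 5(ii) is in the same spirit.

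*Competitive active learning* compares an algorithm with the best one for the given pool. The guarantees of [10] for noiseless halfspaces lose a factor of the dimension. For logistic prediction error, which is a different loss from (1), Zhou et al. [9] use $\tilde O(d^2\,\mathrm{poly}(m))$ labels when the optimum is $m$. We are not aware of an earlier characterization of the cost of (1) on arbitrary pools.

We borrow several tools: centroid cuts [11, 12], the idea of setting aside resolved directions [13], log-determinant potentials [18], unbiased multilevel estimation [14], and the fitting of a vector to robust scalar estimates [15].

Sections 2 and 3 give the model and the algorithm. Section 4 states the guarantees, Section 5 gives two examples, and Section 6 concludes. Proofs are in the appendices.

## 2 Problem Setting

The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. We write $\|u\|_A^2=u^\top Au$.

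The pool $\mathcal S$ consists of $N$ points spanning $\mathbb R^d$. A query at $x$ returns an independent label with density $\exp(yz-\psi(z))$ relative to a known base measure, where $z=x^\top\theta^*$. As in [1, 2, 3], points may be queried repeatedly. Let $\mu=\psi'$ and $v=\psi''$.

**Assumption 1.** The function $\psi$ is finite on $\mathbb R$, $0<v\le1$, and $|v'|\le v$.

This holds for unit-variance Gaussian labels and for every nondegenerate family with labels in $[0,1]$, including logistic regression. It implies
$$e^{-|s|}v(z)\le v(z+s)\le e^{|s|}v(z),\qquad \psi(z+s)-\psi(z)-s\mu(z)\le\tfrac12e^{|s|}v(z)s^2.\tag{2}$$

Let $\|u\|_{\mathcal S}=\max_{x\in\mathcal S}|x^\top u|$, and let $\mathcal B$ be the unit ball of this norm.

**Assumption 2.** The parameter $\theta^*$ lies in a known compact convex set $\Theta\subseteq R\mathcal B$, where $R\ge1$.

For a distribution $\Gamma$ on $\mathcal S$, define
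$$I_\Gamma(\theta)=\sum_x\Gamma(x)v(x^\top\theta)xx^\top,\qquad g(\theta)=\min_\Gamma\max_{x\in\mathcal S}x^\top I_\Gamma(\theta)^{-1}x,\qquad G=\max_{\theta\in\Theta}g(\theta).$$
Singular designs are given the value $\infty$. Since $v\le1$, we have $g\ge d$. By (2),
$$g(\theta')\le e^{\|\theta'-\theta\|_{\mathcal S}}g(\theta).\tag{3}$$

For $\delta\in(0,1/4]$, let $n^*(\varepsilon,\delta)$ be the least worst-case expected number of labels among algorithms that achieve (1) with probability at least $1-\delta$ for every $\theta^*\in\Theta$. Put
$$J=\lfloor\log_2d\rfloor+1,\qquad \Lambda=\log(2NGR/\delta).$$

## 3 Algorithm

We use three subroutines. In the first two, $z$ is a guess of $x^\top\theta^*$, and it sets the sample size.

**Test$(x,z,\delta')$.** Let $\bar Y$ be the mean of $\lceil60\log(2/\delta')/v(z)\rceil$ labels of $x$. Return $+1$ if $\bar Y>\mu(z+3/2)$, return $-1$ if $\bar Y<\mu(z-3/2)$, and return $0$ otherwise.

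**Measure$(x,z,\alpha)$**, for $\alpha\in(0,1]$. Let $m=\lceil\alpha^{-4}/v(z)\rceil$. Let $f$ equal $\mu^{-1}$ on $[\mu(z-2),\mu(z+2)]$, continued outside this interval by its tangent lines.

- Draw a level $\nu$ that equals $l\ge1$ with probability $p_l=\alpha^22^{-3l/2}$, and equals $0$ otherwise.
- Draw $m$ labels of $x$, and let $\bar Y$ be their mean. If $\nu=0$, return $f(\bar Y)$.
- If $\nu=l\ge1$, draw two more batches of $2^{l-1}m$ labels, with means $\bar Y'$ and $\bar Y''$. Return $f(\bar Y)+\Delta_l/p_l$, where
$$\Delta_l=f\Big(\frac{\bar Y'+\bar Y''}2\Big)-\frac{f(\bar Y')+f(\bar Y'')}2 .$$

**Combine$(\xi_1,\dots,\xi_r)$**, for odd $r$. Return a vector $\theta$ minimizing $\max_{x\in\mathcal S}|x^\top\theta-\operatorname{median}_i\,x^\top\xi_i|$.

The main algorithm keeps a list of points whose predictors have been confirmed, and their regularized Gram matrix $A$. It splits $A^{-1}$ as $P+D$. The part $P$ is small at every pool point, while the range of $D$ contains the unresolved directions. Each epoch makes cuts only in those directions, and it ends when the rank of $D$ can be halved.

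---

**Algorithm 1: Adaptive first stage**

**Input:** $\mathcal S,\Theta,\delta$.

Set $V=\sum_{x\in\mathcal S}xx^\top$, $A=A_0=V/(128NR^2)$, $F=2V$ and $t=1$. Start with an empty list $\mathcal L$, in which repetitions are allowed. The symbols
$$P=(A+F)^{-1},\qquad D=A^{-1}-P,\qquad k=\operatorname{rank}D$$
always refer to the current $A$ and $F$.

1. *Start an epoch.* Let $r$ be the least odd integer with $r\ge8\log(2N(J+1)/\delta)$. Using fresh labels, form $r$ independent copies of
$$\xi=P\sum_{(x,z)\in\mathcal L}x\,\bar Z(x,z).$$
Here each $\bar Z(x,z)$ averages $C_0$ independent calls to Measure$(x,z,1)$, for a large absolute constant $C_0$. Apply Combine to the copies to obtain $b$. If $k=0$, **output** a point of $\Theta$ nearest to $b$ in $\|\cdot\|_{\mathcal S}$. Otherwise fix $W=\operatorname{range}D$ for this epoch and set $K=(\Theta+\mathcal B)\cap(b+W)$.

2. *Design at the working estimate.* Let $\theta_t$ be the centroid of $K$, and let $\Gamma_t$ attain $g(\theta_t)$. Put $M=2Jg(\theta_t)I_{\Gamma_t}(\theta_t)$ and diagonalize $M^{1/2}DM^{1/2}=\sum_{i=1}^k\lambda_iu_iu_i^\top$.

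3. *Halve if possible.* If at most $k/2$ of the $\lambda_i$ exceed $1$, let
$$D_1=M^{-1/2}\Big(\sum_{\lambda_i\le1}\lambda_iu_iu_i^\top\Big)M^{-1/2},$$
replace $F$ by $(P+D_1)^{-1}-A$, and go to Step 1.

4. *Otherwise query.* Choose $x_t\in\mathcal S$ maximizing $v(x^\top\theta_t)\min\{1,x^\top Dx\}$. Put $z_t=x_t^\top\theta_t$ and $s=\text{Test}(x_t,z_t,\delta/(4t^2))$.
   - If $s=0$, append $(x_t,z_t)$ to $\mathcal L$ and add $x_tx_t^\top$ to $A$.
   - If $s\ne0$, make the cut $K\leftarrow K\cap\{\theta:s\,x_t^\top(\theta-\theta_t)\ge0\}$.

   Increase $t$ by one and go to Step 2.

If $K$ has zero $k$-dimensional volume, or an epoch makes more than $3k\log(8R)$ cuts, abort and output any point of $\Theta$.

---

The algorithm does not need to know $G$. Once it has supplied a pilot $\theta_0$, the pilot is improved by one Newton step with a debiased score.

**Refine$(\theta_0,\Gamma,n,\alpha)$.** Independently for $i=1,\dots,n$, draw $X_i\sim\Gamma$ and set $z_i=X_i^\top\theta_0$ and $m_i=\lceil\alpha^{-4}/v(z_i)\rceil$. With probability $1/m_i$, obtain $Z_i=\text{Measure}(X_i,z_i,\alpha)$ and set $\zeta_i=m_iv(z_i)(Z_i-z_i)$. Otherwise set $\zeta_i=0$. Return
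$$\tilde\theta=\theta_0+I_\Gamma(\theta_0)^{-1}\frac1n\sum_{i=1}^nX_i\zeta_i .$$

## 4 Theoretical Performance Guarantees

Assumptions 1 and 2 are in force in Sections 4.1–4.3.

### 4.1 Guarantees for the Subroutines

Write $z^*=x^\top\theta^*$.

**Lemma 1.** With probability at least $1-\delta'$, the output $s$ of Test$(x,z,\delta')$ is *correct*: if $s=0$ then $|z^*-z|\le2$, and if $s\ne0$ then $s(z^*-z)>1$.

**Lemma 2.** Measure$(x,z,\alpha)$ uses at most $(1+3\alpha^2)m$ labels in expectation. If $|z^*-z|\le2$, its output $Z$ satisfies
$$\mathbb EZ=z^*,\qquad \operatorname{Var}Z\le\frac{1+C\alpha}{m\,v(z^*)}.$$

**Lemma 3.** Suppose $\xi_1,\dots,\xi_r$ are independent and $\mathbb E(x^\top(\xi_i-\theta))^2\le\sigma^2$ for all $i$ and all $x\in\mathcal S$. With probability at least $1-Ne^{-r/8}$, Combine returns a point within $4\sigma$ of $\theta$ in $\|\cdot\|_{\mathcal S}$.

**Lemma 4.** Refine uses at most $(1+3\alpha^2)n$ labels in expectation. If $\|\theta_0-\theta^*\|_{\mathcal S}\le\beta\le1$, then $\mathbb E\tilde\theta=\theta^*$ and
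$$\operatorname{Cov}(\tilde\theta)\preceq\frac an I_\Gamma(\theta_0)^{-1},\qquad a=(1+C\alpha)e^\beta+2\beta^2\alpha^{-4}.$$

### 4.2 Label Complexity of the First Stage

**Theorem 1.** Algorithm 1 uses at most $CGJ^3\Lambda^2$ labels in expectation. Its output $\theta_0$ lies in $\Theta$, and $\|\theta_0-\theta^*\|_{\mathcal S}\le1$ with probability at least $1-\delta$.

**Theorem 2.** For every $\varepsilon\in(0,1]$,
$$n^*(\varepsilon,\delta)\le CG\Big(\frac{\log(2N/\delta)}{\varepsilon^2}+J^3\Lambda^2\Big).$$
If $\Theta=\Theta_0+3\mathcal B$ for some set $\Theta_0$, then also
$$n^*(\varepsilon,\delta)\ge c\,G\,\frac{\log(1/\delta)}{\varepsilon^2}.$$

**Remark 1.** The lower bound needs some thickness condition, since a singleton $\Theta$ requires no labels. The stated one holds when the prior knowledge is just that all predictors are bounded by $R\ge3$. By (3), enlarging any $\Theta$ to $\Theta+3\mathcal B$ increases $G$ by a factor of at most $e^3$.

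**Remark 2.** If $\|x\|_2\le1$ on the pool, then $g(\theta)\le\operatorname{Tr}(I_U(\theta)^{-1})$ for every distribution $U$. So $G$ never exceeds the worst case over $\Theta$ of the quantity that governs the first stage of [2]. Unlike that quantity, $G$ is invariant under linear reparametrization.

**Remark 3.** Algorithm 1 makes $O(GJ^2\Lambda)$ iterations, consisting of convex programs, linear algebra and centroid computations. The proof uses only that every cut through $\theta_t$ retains at most $2/3$ of the volume. Given a separation oracle for $\Theta$, the centroid may therefore be replaced by the randomized polynomial-time approximation of [12].

### 4.3 Excess Risk

Let $U$ be any distribution with full support on $\mathcal S$, and let $L_U$ be the expected negative log-likelihood under $U$. The best asymptotic excess risk of maximum likelihood estimation with $n$ actively sampled labels is $\tau^2/n$ [1, 2], where
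$$\tau^2=\tfrac12\min_\Gamma\operatorname{Tr}\big(I_\Gamma(\theta^*)^{-1}I_U(\theta^*)\big).$$

**Theorem 3.** For all $n\ge1$ and $\alpha\in(0,1]$, there is a two-stage algorithm whose expected number of labels is at most
$$(1+3\alpha^2)\,n+CG\big(J^3\Lambda^2+\alpha^{-6}\log(2N/\delta)\big).$$
With probability at least $1-\delta$ over its first stage, its output satisfies
$$\mathbb E\big[L_U(\hat\theta)-L_U(\theta^*)\mid\text{first stage}\big]\le(1+C\alpha)\frac{\tau^2}n .$$

The overhead does not depend on $U$, so the condition number of $I_U(\theta^*)$ plays no role in it.

### 4.4 Multiclass Models and Conditional Random Fields

Consider now a finite pool, a finite label set, and a model $p(y\mid x,\theta)\propto\exp(\theta^\top\phi(x,y))$. Assume that
$$\|u\|=\max_{x,y,y'}\big|u^\top(\phi(x,y)-\phi(x,y'))\big|$$
is a norm, and use it in place of $\|\cdot\|_{\mathcal S}$ in (1), in $\mathcal B$ and in Assumption 2. Let $H(x,\theta)=\operatorname{Cov}_\theta\,\phi(x,Y)$ and $I_\Gamma(\theta)=\mathbb E_{X\sim\Gamma}H(X,\theta)$. Define
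$$\gamma(\Gamma,\theta)=\sup_{u\ne0}\frac{\|u\|^2}{u^\top I_\Gamma(\theta)u},\qquad g(\theta)=\min_\Gamma\gamma(\Gamma,\theta),\qquad G=\max_\Theta g .$$
For binary logistic regression these agree with Section 2.

**Theorem 4.** In this model, for $\varepsilon\in(0,1]$,
$$n^*(\varepsilon,\delta)\le \frac{Cd^2G}{\varepsilon^2}\log^2\frac{2dGR}{\varepsilon\delta}.$$
The lower bound of Theorem 2 holds unchanged.

## 5 Examples

Consider logistic regression with $d\ge4$ and $\varepsilon=1$, $\delta=1/4$. Let
$$\mathcal U=\{u\in d^{-2}\mathbb Z^d:\|u\|_2\le3/\sqrt d\},\qquad \mathcal S_i=e_i+\mathcal U,$$
$$\Theta'=\big\{s\omega:\ s\in\{d-3,d\},\ \omega\in\{\pm1\}^d,\ \omega_1=1\big\}.$$
Both pools below have $\log N=O(d\log d)$.

**Theorem 5.**

(i) For $\mathcal S=\bigcup_i\mathcal S_i$ and $\Theta=[-d,d]^d$, we have $G=O(d^3)$, so Algorithm 1 uses $\mathrm{poly}(d)$ labels. Every algorithm whose query points are chosen independently of the labels needs $ce^{d/72}$ labels in worst-case expectation.

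(ii) For $\mathcal S=\mathcal S_1$, we have $g=O(d^3)$ on $\Theta'$. Every algorithm that is correct on $\Theta'$ needs $ce^{d/72}$ labels in worst-case expectation.

Part (i) gives an exponential improvement over every passive or fixed-design first stage. Part (ii) shows that convexity cannot be dropped from Theorem 1, and that $G$ cannot be replaced there by any polynomial in $g(\theta^*)$.

## 6 Conclusions

For scalar models satisfying Assumption 1, recomputing the Fisher design at a moving estimate makes the first stage as cheap as the hardest local problem in the parameter set, up to logarithmic factors. This is minimax optimal for task (1). We do not claim that the same overhead is necessary for every excess risk objective. It remains open to remove the factor $d^2$ for multiclass models, and to treat pools whose points can be labeled only once.

## A Proofs of Lemmas 1–4

**Proof of Lemma 1.** Let $m$ be the sample size and let $w\in\{z-3/2,z+3/2\}$. If $z^*\le w-1/2$, the Chernoff bound with parameter $w-z^*$ gives $\mathbb P(\bar Y\ge\mu(w))\le e^{-mh}$, where
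$$h=(w-z^*)\mu(w)-\psi(w)+\psi(z^*)=\int_{z^*}^w(s-z^*)v(s)\,ds\ge\frac{v(z)}{8e^2}.$$
The inequality follows by restricting the integral to $[w-1/2,w]$ and using (2). The case $z^*\ge w+1/2$ is symmetric.

Since $8e^2<60$, the following holds with probability at least $1-\delta'$ for both values of $w$: if $|z^*-w|\ge1/2$, then $\bar Y$ lies strictly on the same side of $\mu(w)$ as $\mu(z^*)$. This implies correctness. ∎

**Proof of Lemma 2.** The expected cost is $m(1+\alpha^2\sum_{l\ge1}2^{-l/2})\le(1+3\alpha^2)m$.

Assume $|z^*-z|\le2$, and write $v=v(z)$, $v_*=v(z^*)$ and $\mu_*=\mu(z^*)$. Where $f=\mu^{-1}$, we have $|f''|=|v'(f)|/v(f)^3\le e^4/v^2$. Thus $f'$ is globally Lipschitz with this constant, and
$$f(y)=z^*+\frac{y-\mu_*}{v_*}+\varrho(y),\qquad|\varrho(y)|\le\frac{e^4(y-\mu_*)^2}{2v^2}.$$

Let $\bar Y_n$ be the mean of $n\ge m$ labels, and let $T=\sqrt{n/v_*}\,(\bar Y_n-\mu_*)$. Since $nv_*\ge e^{-2}$, (2) gives $\mathbb Ee^{\pm T/e}\le2$. Hence $\mathbb ET^4\le C$ and
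$$\|\varrho(\bar Y_n)\|_{L^2}\le C/(nv).\tag{4}$$
The affine part of $f$ cancels in $\Delta_l$, so $\|\Delta_l\|_{L^2}\le C2^{-l}/(mv)$. Also,
$$\mathbb E\Delta_l=\mathbb Ef(\bar Y_{2^lm})-\mathbb Ef(\bar Y_{2^{l-1}m}).$$
The series converges absolutely and telescopes. By (4), $\mathbb EZ=\lim_l\mathbb Ef(\bar Y_{2^lm})=z^*$.

The correction $Z-f(\bar Y)$ has second moment $\sum_l\mathbb E\Delta_l^2/p_l\le C/(\alpha mv)^2$. By Minkowski's inequality and $mv\ge\alpha^{-4}$,
$$\|Z-z^*\|_{L^2}\le\frac1{\sqrt{mv_*}}+\frac C{\alpha mv}\le\frac{1+C\alpha}{\sqrt{mv_*}}.\qquad∎$$

**Proof of Lemma 3.** Each $x^\top\xi_i$ misses $x^\top\theta$ by more than $2\sigma$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-r/8}$. If no median does, then $\theta$ has objective value at most $2\sigma$. So does the minimizer, and the triangle inequality finishes the proof. ∎

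**Proof of Lemma 4.** The cost bound follows from Lemma 2. The same lemma gives $\mathbb E[\zeta_i\mid X_i]=v(z_i)X_i^\top(\theta^*-\theta_0)$, whence $\mathbb E\tilde\theta=\theta^*$. Using (2) and $m_iv(z_i)\le2\alpha^{-4}$,
$$\mathbb E[\zeta_i^2\mid X_i]\le m_iv(z_i)^2\Big(\frac{1+C\alpha}{m_iv(X_i^\top\theta^*)}+\beta^2\Big)\le a\,v(z_i).$$
Thus $\operatorname{Cov}(X_i\zeta_i)\preceq aI_\Gamma(\theta_0)$, which gives the claim. ∎

## B Proof of Theorem 1

Parts 1–3 hold whether or not the tests are correct.

**1. Invariants.** We claim that at all times
$$0\preceq F\preceq2V,\qquad \max_{x\in\mathcal S}x^\top Px\le1.\tag{5}$$

Since $D=A^{-1}F(A+F)^{-1}$, we have $k=\operatorname{rank}F$. Hence $k$ is constant within an epoch.

In Step 3, $0\preceq D_1\preceq D$, so $P\preceq P+D_1\preceq A^{-1}$. The new $F$ therefore lies between $0$ and the old $F$. The new $D$ equals $D-D_1$ and has rank at most $k/2$. It follows that Step 3 ends an epoch at most $J$ times.

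Initially $x^\top Px\le x^\top(2V)^{-1}x\le1/2$. Step 4 can only decrease $P$. Step 3 increases $x^\top Px$ by
$$x^\top D_1x\le x^\top M^{-1}x\le\frac1{2J}.$$
This proves (5).

**2. A cheap informative point exists.** Suppose Step 4 is reached, so that more than $k/2$ of the $\lambda_i$ exceed $1$. Let $q(x)=\min\{1,x^\top Dx\}$ and
$$D'=M^{-1/2}\Big(\sum_i\min\{\lambda_i,1\}u_iu_i^\top\Big)M^{-1/2}.$$
Then $D'\preceq D$ and $D'\preceq M^{-1}$, so $x^\top D'x\le q(x)$ on $\mathcal S$. Consequently,
$$\sum_x\Gamma_t(x)v(x^\top\theta_t)q(x)\ge\operatorname{Tr}\big(I_{\Gamma_t}(\theta_t)D'\big)=\frac{\sum_i\min\{\lambda_i,1\}}{2Jg(\theta_t)}\ge\frac k{4Jg(\theta_t)}.$$
Since $\theta_t\in\Theta+\mathcal B$, (3) gives $g(\theta_t)\le eG$. Writing $q_t=q(x_t)$, the maximizer $x_t$ satisfies
$$\frac1{v(z_t)}\le\frac{4eJG}k\,q_t .\tag{6}$$

**3. Label count.** Fix an epoch of rank $k$, and let
$$\Phi=\log\det(A+F)-\log\det A\ge0.$$
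The matrix $F$ has rank $k$, and $F\preceq2V\preceq256NR^2A$. Hence $\Phi\le k\log(1+256NR^2)$.

When $x_t$ is appended to $\mathcal L$, the matrix determinant lemma and (5) show that $\Phi$ decreases by
$$\log\frac{1+x_t^\top A^{-1}x_t}{1+x_t^\top Px_t}=\log\Big(1+\frac{x_t^\top Dx_t}{1+x_t^\top Px_t}\Big)\ge\log\Big(1+\frac{q_t}2\Big)\ge\frac{q_t}3.$$
So the $q_t$ of the points appended in this epoch sum to at most $3k\log(1+256NR^2)$. By the abort rule there are at most $3k\log(8R)+1$ other tests in the epoch, each with $q_t\le1$.

Thus $\sum q_t\le Ck\Lambda$ over the epoch, and the factor $k$ cancels in (6). Summing over all epochs,
$$\sum_t\frac1{v(z_t)}\le Q:=CGJ^2\Lambda .$$
Because $v\le1$, there are at most $Q$ tests, and the algorithm terminates. The tests use at most $CQ\log(2Q/\delta)\le CQ\Lambda$ labels.

A call to Measure$(x,z,1)$ costs at most $8/v(z)$ labels in expectation. Each of the at most $J+1$ executions of Step 1 therefore has conditional expected cost at most $8C_0rQ\le CQ\Lambda$. The total is at most $CGJ^3\Lambda^2$.

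**4. Accuracy of Step 1.** Condition on a history in which all tests so far were correct. Every $(x,z)\in\mathcal L$ then has $|x^\top\theta^*-z|\le2$. By Lemma 2, the fresh averages $\bar Z(x,z)$ are independent and unbiased. For $C_0$ large enough, their variances are at most $1/128$.

Hence $\mathbb E\xi=P(A-A_0)\theta^*$, and for every $x\in\mathcal S$,
$$\mathbb E\big(x^\top(\xi-PA\theta^*)\big)^2\le\frac{x^\top PAPx}{128}+\big(x^\top PA_0Px\big)\|\theta^*\|_{A_0}^2\le\frac1{64}.$$
Here we used $PA_0P\preceq PAP\preceq P$, the invariant (5), and $\|\theta^*\|_{A_0}^2\le1/128$. By Lemma 3, except with probability $\delta/(2(J+1))$,
$$\|b-PA\theta^*\|_{\mathcal S}\le1/2.\tag{7}$$

We have $\sum_t\delta/(4t^2)\le\delta/2$. A union bound on the first failure now shows that, with probability at least $1-\delta$, all tests are correct and (7) holds at every execution of Step 1. We work on this event.

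**5. The algorithm does not abort.** At the start of an epoch, put $\theta^\circ=b+DA\theta^*\in b+W$. Since $\theta^*=PA\theta^*+DA\theta^*$, (7) gives $\|\theta^\circ-\theta^*\|_{\mathcal S}\le1/2$. The set
$$K^\circ=\theta^\circ+\tfrac12(\mathcal B\cap W)$$
is contained in $\theta^*+\mathcal B$, and hence in the initial $K$. That initial $K$ is in turn contained in $\theta^\circ+(2R+2)(\mathcal B\cap W)$. So the ratio of the $k$-dimensional volumes of $K$ and $K^\circ$ is at most $(8R)^k$.

At a cut, correctness gives $s\,x_t^\top(\theta^*-\theta_t)>1$. Every $\theta\in K^\circ$ therefore satisfies $s\,x_t^\top(\theta-\theta_t)>0$. Thus $K^\circ$ survives the cut, and $x_t$ is not orthogonal to $W$.

Grünbaum's theorem [11] states that a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e<2/3$ of its volume. Applying it inside $b+W$, the epoch makes at most $k\log(8R)/\log(3/2)\le3k\log(8R)$ cuts. Neither abort condition occurs.

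The algorithm therefore reaches Step 1 with $D=0$. Then $PA=I$, and (7) reads $\|b-\theta^*\|_{\mathcal S}\le1/2$. Passing to a nearest point of $\Theta$ at most doubles the error. ∎

## C Proof of Theorem 2

**Upper bound.** Run Algorithm 1 with confidence parameter $\delta/2$ to obtain $\theta_0\in\Theta$. Let $\Gamma$ attain $g(\theta_0)\le G$, and put $n=\lceil Cg(\theta_0)/\varepsilon^2\rceil$.

If $\|\theta_0-\theta^*\|_{\mathcal S}\le1$, Lemma 4 shows that Refine$(\theta_0,\Gamma,n,1)$ has mean squared error at most $\varepsilon^2/16$ at each pool point. Apply Combine to $r$ independent runs, where $r$ is the least odd integer with $r\ge8\log(2N/\delta)$. Lemma 3 gives (1) with overall probability at least $1-\delta$. These runs use at most $4rn$ labels in expectation.

**Lower bound.** By (3), some $\theta_0\in\Theta_0$ has $g(\theta_0)\ge e^{-3}G$. Take a correct algorithm with finite worst-case expected cost. Write its expected number of queries to $x$ under $\theta_0$ as $n\Gamma(x)$, where $\Gamma$ is a distribution. Let $H=I_\Gamma(\theta_0)$.

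There is a vector $u$ with
$$\|u\|_{\mathcal S}=3\varepsilon,\qquad u^\top Hu\le9\varepsilon^2/g(\theta_0).$$
If $H$ is singular, scale a null vector. Otherwise let $x_0$ maximize $x^\top H^{-1}x$ over $\mathcal S$, and take $u=3\varepsilon H^{-1}x_0/(x_0^\top H^{-1}x_0)$. The Cauchy–Schwarz inequality gives the stated norm.

We have $\theta_0+u\in\Theta$. The event $\|\hat\theta-\theta_0\|_{\mathcal S}\le\varepsilon$ has probability at least $1-\delta$ under $\theta_0$ and at most $\delta$ under $\theta_0+u$.

By [16, Lemma 1], the sum over $x$ of the expected query count times the per-label KL divergence is at least the binary KL divergence between these two probabilities. Bounding the per-label divergence by (2),
$$\frac{e^3}2\,n\,u^\top Hu\ge(1-2\delta)\log\frac{1-\delta}\delta\ge c\log\frac1\delta .$$
Hence $n\ge cG\varepsilon^{-2}\log(1/\delta)$. ∎

## D Proof of Theorem 3

Use the algorithm of Theorem 2 to obtain $\theta_0$ with accuracy $\beta=\alpha^3$. Let $\Gamma$ minimize $\operatorname{Tr}(I_\Gamma(\theta_0)^{-1}I_U(\theta_0))$, and let $\tilde\theta=\text{Refine}(\theta_0,\Gamma,n,\alpha)$. Output the projection $\hat\theta$ of $\tilde\theta$ onto $\theta_0+\beta\mathcal B$ in the norm $\|\cdot\|_{I_U(\theta_0)}$. The label bound follows from Theorem 2 and Lemma 4.

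Suppose the pilot is accurate. As in the proof of [1, Theorem 1], we compare $\Gamma$ with the design that is optimal at $\theta^*$. By (2),
$$\operatorname{Tr}\big(I_\Gamma(\theta_0)^{-1}I_U(\theta_0)\big)\le2e^{2\beta}\tau^2.$$
The convex set $\theta_0+\beta\mathcal B$ contains $\theta^*$. So the projection does not increase the distance to $\theta^*$, and $\|\hat\theta-\theta^*\|_{\mathcal S}\le2\beta$. Using (2) again,
$$L_U(\hat\theta)-L_U(\theta^*)\le\tfrac12e^{2\beta}\|\hat\theta-\theta^*\|^2_{I_U(\theta^*)}\le\tfrac12e^{3\beta}\|\tilde\theta-\theta^*\|^2_{I_U(\theta_0)} .$$
By Lemma 4, the conditional expectation is at most $e^{5\beta}a\tau^2/n$. For $\beta=\alpha^3$ we have $e^{5\beta}a\le1+C\alpha$. ∎

## E Proof of Theorem 4

**A two-point bound.** The ratio $p(y\mid x,\theta+u)/p(y\mid x,\theta)$ lies in $[e^{-\|u\|},e^{\|u\|}]$. A variance is a minimum of mean squared deviations, so
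$$e^{-\|u\|}H(x,\theta)\preceq H(x,\theta+u)\preceq e^{\|u\|}H(x,\theta),\tag{8}$$
and (3) holds. The log-likelihood of $n$ labels is concave and $n$-Lipschitz in $\|\cdot\|$.

Let $\|u\|\ge\eta$ with $\eta\in(0,1]$, and put $w=\eta u/\|u\|$. Then
$$-\log\sum_y\sqrt{p(y\mid x,\theta)\,p(y\mid x,\theta+u)}=\frac12\int_0^1\min\{s,1-s\}\,u^\top H(x,\theta+su)u\,ds\ge\frac{w^\top H(x,\theta)w}{27}.$$
The inequality follows by restricting to $s\le\eta/(2\|u\|)$ and using (8). Since $w^\top H(x,\theta)w\le1$, the sum over $y$ is at most $1-w^\top H(x,\theta)w/30$. Its average under $\Gamma$ is therefore at most $\exp(-\eta^2/(30\gamma(\Gamma,\theta)))$.

Now draw $n$ points from $\Gamma$ and label them according to either $\theta$ or $\theta+u$. Let $\Delta$ be the log-likelihood of the true parameter minus that of the other one. Markov's inequality applied to $e^{-\Delta/2}$ gives
$$\mathbb P(\Delta\le2)\le\exp\Big(1-\frac{n\eta^2}{30\gamma(\Gamma,\theta)}\Big).\tag{9}$$

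**Search.** Let $\Lambda'=\log(2dGR/(\varepsilon\delta))$, $T=\lceil Cd\Lambda'\rceil$ and $n=\lceil30eG\log(2eT/\delta)\rceil$. For $C$ large enough, $T>3d\log(2Rn)$.

Start with $K=\Theta+\mathcal B$. In round $t\le T$, let $\theta_t$ be the centroid of $K$, and let $\Gamma_t$ attain $g(\theta_t)\le eG$. Label $n$ points drawn from $\Gamma_t$, and let $h_t$ be their log-likelihood. Intersect $K$ with $\{\theta:\nabla h_t(\theta_t)^\top(\theta-\theta_t)\ge0\}$.

By (9) with $\eta=1$, with probability at least $1-\delta/2$, every round with $\|\theta_t-\theta^*\|\ge1$ has $h_t(\theta^*)>h_t(\theta_t)+2$. In such a round, every $\theta\in\theta^*+\mathcal B/n$ satisfies
$$\nabla h_t(\theta_t)^\top(\theta-\theta_t)\ge h_t(\theta)-h_t(\theta_t)>1.$$
So the cut is proper and retains this ball. If all $T$ rounds were of this kind, Grünbaum's theorem would give $(2/3)^T(2R)^d\ge n^{-d}$, contradicting the choice of $T$. Hence some $\theta_t$ is within distance $1$ of $\theta^*$. By (8), the mixture $\bar\Gamma=\frac1T\sum_t\Gamma_t$ has $\gamma(\bar\Gamma,\theta^*)\le e^2TG$.

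**Estimation.** Label $n'=\lceil CdTG\Lambda'/\varepsilon^2\rceil$ points drawn from $\bar\Gamma$, and maximize their likelihood over $\Theta$.

The sphere $\|\theta-\theta^*\|=\varepsilon$ has a $(1/n')$-net of size at most $(3n')^d$. Apply (9) with base point $\theta^*$ and $\eta=\varepsilon$ to each net point. With probability at least $1-\delta/2$, all net points have log-likelihood more than $2$ below that of $\theta^*$. By the Lipschitz property, the whole sphere is then strictly worse than $\theta^*$. By concavity, every maximizer lies inside it.

The total cost is $Tn+n'\le Cd^2G\Lambda'^2/\varepsilon^2$.

**Lower bound.** The argument of Appendix C applies. The vector $u$ exists by the definition of $\gamma$, and (8) bounds the per-label divergence by $\frac12e^{\|u\|}u^\top H(x,\theta_0)u$. ∎

## F Proof of Theorem 5

**Design values.** Let $\theta\in[-d,d]^d$, and choose $i$ with $|\theta_i|\le\|\theta\|_2/\sqrt d$. For $\theta\in\Theta'$ we may take $i=1$.

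Put $u_0=-\theta_i\theta/\|\theta\|_2^2$, or $u_0=0$ if $\theta=0$. Then $\|u_0\|_2\le1/\sqrt d$ and $(e_i+u_0)^\top\theta=0$. Round $u_0$ to a nearest point $u_1\in d^{-2}\mathbb Z^d$. This moves it by at most $d^{-3/2}/2$ in Euclidean norm and changes the predictor by at most $1/2$.

The $2d$ points $e_i+u_1\pm e_j/d$, for $j\le d$, thus belong to $\mathcal S_i$ and have predictors in $[-3/2,3/2]$. The uniform design on them has Fisher information at least $v(3/2)d^{-3}I$. All pool points have Euclidean norm at most $4$, so $g(\theta)=O(d^3)$ in both parts.

**Lower bounds.** Draw $\theta^*=s\omega$ uniformly from $\Theta'\subset[-d,d]^d$. For each pool point fix a representation $x=e_i+u$, with $i=1$ in part (ii). Call $\mathbf 1\{\omega_i=1\}$ its *ideal label*.

The law of $|u^\top\omega|$ is unchanged by the restriction $\omega_1=1$. Hoeffding's inequality therefore gives $\mathbb P(|u^\top\omega|>1/2)\le2e^{-d/72}$. Outside this event, $\omega_i\,x^\top\theta^*\ge(d-3)/2$. So a label of a fixed point differs from its ideal label with probability at most $3e^{-d/72}$.

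Consider the run of the algorithm in which it receives ideal labels. Its query points are independent of $(s,\omega)$. In part (i) this holds by hypothesis, and in part (ii) it holds because every ideal label is $1$. The real and ideal runs can therefore be coupled to agree through the first $n$ queries, except with probability $3ne^{-d/72}$.

Given $\omega$, the outcome of the ideal run does not depend on $s$. The two possible parameters differ by $3$ at the pool point $e_1$, so the ideal run succeeds with probability at most $1/2$. Hence
$$\mathbb P(\text{the real run succeeds using at most }n\text{ labels})\le\tfrac12+3ne^{-d/72}.$$
Take $n=\lfloor e^{d/72}/24\rfloor$. An algorithm with success probability at least $3/4$ uses more than $n$ labels with probability at least $1/8$. Its expected cost is therefore at least $e^{d/72}/192$ for some $\theta^*\in\Theta'$. ∎
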